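\documentclass[]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathrm{P}_X}
\newcommand{\Epost}{\mathbb{E}_{\theta\sim\hat\rho}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Nearly minimax classification with the cross-entropy loss: local PAC-Bayesian bounds for deep ReLU networks with Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural classifiers are usually fitted with the cross-entropy loss. Under a margin condition, however, converting a bound for this loss into a misclassification bound misses the minimax rate by a power of the sample size. We show that tempered posteriors of ReLU networks with clipped output and independent $\mathcal N(0,1)$ coefficients do not suffer this loss. Let the design have a bounded density on $[0,1]^d$, let the class probability lie in a ball of $B^\beta_{p,\infty}$ with $p\ge1$ and $\beta>d/p$, and let the margin exponent be $\alpha$. For fully connected networks with a fixed prior on their size, the misclassification excess risk is at most of order $(\log^2 n/n)^{\beta(1+\alpha)/((2+\alpha)\beta+d)}$ whenever $\alpha<1+\min\{2\beta/d,\,d/(2\beta)\}$, and so for every $\alpha\le1$. This is the Audibert--Tsybakov minimax rate up to the logarithm, and neither $\alpha$ nor $\beta$ has to be known. If the input is also fed to every layer and the tempering exponent is a small constant, one narrow and very deep architecture attains this rate for all $\alpha$. A single draw from its posterior also satisfies an oracle inequality in expectation with leading constant one. The proofs rest on local risk bounds, obtained by repairing an arbitrary network on one region at a small cost in prior mass.
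\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sc_introduction}

The statistical theory of deep networks began with sparse architectures \cite{SchmidtHieber} and was then extended to fully connected ones \cite{KohlerLanger}. For least squares over suitable ReLU classes, even the logarithmic factors have been removed \cite{Nagler}. On the Bayesian side, nearly minimax rates are known for fully connected networks with Gaussian \cite{KongKim} and heavy-tailed \cite{CastilloEgels} coefficients, and for dense shallow networks with a prior that does not depend on the sample size \cite{Nguyen}. Mai \cite{Mai} studies the prediction risk of the Gibbs posterior under a standard Gaussian prior, in regression and in classification with the cross-entropy loss.

These bounds are global: they control an error averaged over the whole design. Classification asks for more. Under a margin condition, the difficult inputs form a small region where the class probability is close to $1/2$, and a global bound allows all of the estimation error to sit there.

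The resulting gap is polynomial. For smoothness $\beta$, margin exponent $\alpha$ and a bounded design density, the minimax misclassification excess risk is of order
\begin{equation}
\label{eq_AT}
n^{-\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}},
\end{equation}
as shown by Audibert and Tsybakov \cite{AT}. Take $\alpha=1$, the margin condition of \cite{Mai}. The exponent stated in \cite[Theorem 3]{Mai} is $\beta/(2\beta+d)$, which is the minimax exponent for $\alpha=0$. An optimal $L^2$ bound and the comparison inequality of \cite{AT} give $4\beta/(6\beta+3d)$. The minimax exponent is $4\beta/(6\beta+2d)$. Networks trained with the hinge loss do attain \eqref{eq_AT} up to logarithms, with a tuned architecture \cite{KOK,ZSZ25}. Zhang, Shi and Zhou \cite{ZSZ25} point out that networks trained with the logistic loss may be suboptimal.

In this paper we prove that the cross-entropy loss does attain \eqref{eq_AT}, up to a logarithmic factor, when it is used in a tempered posterior with standard Gaussian coefficients. We work with the ReLU activation and a clipped output. The coefficients are not truncated, and no sparsity or smoothness is imposed on the network. The rates below assume a bounded design density and a class probability in $B^\beta_{p,\infty}$ with $p\ge1$ and $\beta>d/p$.

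\begin{itemize}
\item For fully connected networks with a prior on their size, the squared error on a region described by polynomial inequalities is controlled by the complexity of the target on that region. The global complexity enters only through its power $2/3$ (Theorems \ref{thm_reg} and \ref{thm_ce}).
\item This posterior attains \eqref{eq_AT} adaptively, up to logarithms, for $\alpha<1+\min\{2\beta/d,d/(2\beta)\}$ (Theorem \ref{thm_main}). The range contains the margin condition of \cite{Mai} for every $\beta$ and $d$. Without the prior on the size, the bound holds on average over a window of sizes depending on $\beta$ (Proposition \ref{prop_fixed}).
\item If every layer also receives the input, then constant width, depth at least $n\log n$ and a small constant tempering exponent give the same rate for all $\alpha\ge0$ (Theorem \ref{thm_all}). For every data distribution, a posterior draw then satisfies a sharp oracle inequality in expectation, against slightly narrower networks with bounded coefficients (Theorem \ref{thm_sharp}).
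\end{itemize}

\textit{More on related works and the ideas used.}
Schmidt-Hieber and Zamolodtchikov \cite{SHZ} obtain local rates for Lipschitz least squares on an interval by perturbing the estimator locally. Banerjee and Sarkar \cite{BS} obtain pointwise bounds for networks that are fitted locally. Our argument is also a local perturbation, but it must act on a dense network of unknown structure, in which every coefficient affects every input. The main step is a way to switch such a network off on one region while keeping all of its coefficients (Lemma \ref{lem_graft}).

Several ingredients are borrowed. Averaging over network sizes, to show that a small addition cannot help much, is an idea from the work on multicalibration in \cite{Blasiok}. Moving a predictor towards its competitor underlies the star algorithm \cite{Audibert}, and analysing a Gibbs estimator through one extra observation goes back to \cite{Catoni}. We use the product network of \cite{Yarotsky} and a two-level table lookup in the manner of \cite{SYZ,KohlerLanger}. Connecting the input to all layers was proposed in \cite{Neal}; see also \cite{Duvenaud}.

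\paragraph{Structure of the paper}
Section \ref{sc_nota} defines the networks, the prior and the regions we consider. Section \ref{sc_regression} gives the local bound in regression. Section \ref{sc_classification} contains the results on classification. All proofs are in \ref{sc_proof}.

\section{Notations and definitions}
\label{sc_nota}

\subsection{Notations}

Let $\Omega=[0,1]^d$, $\phi(u)=\max(u,0)$ and $[u]_F=\max(-F,\min(u,F))$. The clipping level $F\ge1$ is fixed. We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\in\Omega$ has law $\PX$. We write
$$
\|f\|_A^2=\int_A f^2\,d\PX,\qquad \xi_n=\frac{\log^2n}{n}.
$$

\begin{assume}
\label{as_density}
$\PX$ has a Lebesgue density bounded by a constant $\mu$.
\end{assume}

Let $w_{k,p}$ be the $k$-th modulus of smoothness in $L^p(\Omega)$. We denote by $\mathcal B^\beta_p$ a ball of fixed radius in $B^\beta_{p,\infty}(\Omega)$, for the norm $\|f\|_p+\sup_{t>0}t^{-\beta}w_{\lfloor\beta\rfloor+1,p}(f,t)$. Throughout,
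$$
1\le p\le\infty,\qquad \beta>d/p .
$$
Such balls contain balls of $B^\beta_{p,q}$ for every $q$ and, for $p=\infty$, H\"older balls of any order $\beta>0$.

Fix an integer $r\ge1$. Take disjoint dyadic cubes $Q_1,\dots,Q_M\subset\Omega$ of side at least $n^{-r}$, and polynomials $S_j,P_j$ of degree at most $r$ with $|P_j|\le4F$ on $Q_j$. A \emph{patch of size $M$} is the pair $(A,g)$ given by
$$
A=\bigcup_{j\le M}\{x\in Q_j:S_j(x)>0\},\qquad g=[P_j]_F\ \text{ on }Q_j .
$$
The patch is \emph{full} if the cubes partition $\Omega$ and all $S_j=1$. Cube boundaries are ignored. Patches are used only in the analysis, and the estimators do not depend on $r$.

The letter $\mathcal C$ denotes constants that depend only on $d,F,r$, the tempering exponent and the fixed parameters in the assumptions of the statement.

\subsection{Fully connected deep neural networks}

A network of size $m\ge1$ has $m$ hidden layers of width $m$. With $x^{(0)}=x$,
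$$
x^{(j)}=\phi(W_jx^{(j-1)}+b_j)\quad(1\le j\le m),\qquad
f_\theta(x)=[W_{m+1}x^{(m)}+b_{m+1}]_F .
$$
Let $\Theta_m$ be its parameter space, and let $\pi_m$ be the law under which all weights and biases are independent $\mathcal N(0,1)$. Our prior on $\bigcup_m\Theta_m$ is
\begin{equation}
\label{eq_prior}
\pi=\sum_{m\ge1}q_m\pi_m,\qquad q_m\propto e^{-m^3}.
\end{equation}
The penalty $m^3$ is of the order of the number of coefficients. The prior does not depend on $n$.

For a loss $\ell$, put $R_A(f)=\E[\ell(Y,f(X))\one_A(X)]$, $R=R_\Omega$ and $r_n(\theta)=n^{-1}\sum_i\ell(Y_i,f_\theta(X_i))$. The Gibbs posterior is
\begin{equation}
\label{eq_post}
\hat\rho(d\theta)\propto\exp[-\lambda r_n(\theta)]\,\pi(d\theta),\qquad\lambda=\tau n,
\end{equation}
with a constant tempering exponent $\tau>0$.

\section{Nonparametric regression}
\label{sc_regression}

\subsection{Problem setting}

Let $Y=f_0(X)+\epsilon$ with $\E(\epsilon\mid X)=0$, and let $\ell(y,u)=(y-u)^2$.

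\begin{assume}
\label{as_noise}
$\|f_0\|_\infty\le F$, and $\E(|\epsilon|^k\mid X)\le\frac{k!}{2}\sigma^2\varsigma^{k-2}$ for all $k\ge2$.
\end{assume}

The global complexity of the target is
\begin{equation}
\label{eq_K}
K_n=\log^6n+\inf\big\{n[R(g)-R(f_0)]+M\log^2n\big\},
\end{equation}
where the infimum runs over full patches $(\Omega,g)$ and $M$ is the size of the patch. Taking $g=0$ shows that $K_n\le\mathcal Cn$.

\subsection{Local excess risk bound}

\begin{theorem}
\label{thm_reg}
Let Assumptions \ref{as_density} and \ref{as_noise} hold. There is $\tau_0=\tau_0(F,\sigma,\varsigma)>0$ such that the following holds for $0<\tau\le\tau_0$. For every patch $(A,g)$ of size $M$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq_local}
\Epost\|f_\theta-f_0\|_A^2\le\mathcal C\Big\{R_A(g)-R_A(f_0)+\big(M+K_n^{2/3}\big)\xi_n+\frac{\log(2/\delta)}{n}\Big\}.
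\end{equation}
The same bound without the last term holds in expectation.
\end{theorem}

\begin{corollary}
\label{cor_sub}
In the setting of Theorem \ref{thm_reg}, let $f_0\in\mathcal B^\beta_p$ and fix $\gamma<1/3$. Let $A=\{x\in\Omega:S(x)>0\}$, where $S$ is a polynomial of degree at most $r$, and suppose $\PX(A)\ge n^{-\gamma}$. Then
$$
\E\,\Epost\frac{\|f_\theta-f_0\|_A^2}{\PX(A)}\le\mathcal C\Big(\frac{\log^2n}{n\PX(A)}\Big)^{\frac{2\beta}{2\beta+d}}.
$$
\end{corollary}

\begin{remark}
For $A=\Omega$ this is the familiar adaptive, nearly minimax bound. For smaller $A$ it gives the rate corresponding to the $n\PX(A)$ observations of that subpopulation. A global bound would be larger by the factor $\PX(A)^{-d/(2\beta+d)}$.
\end{remark}

\section{Results for binary classification}
\label{sc_classification}

\subsection{Setting}

Let $Y\in\{-1,1\}$, $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $\ell(y,u)=\log(1+e^{-yu})$. Define the clipped logit
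$$
f_0=\Big[\log\frac{\eta}{1-\eta}\Big]_F .
$$
It minimizes the conditional risk over $[-F,F]$, and its sign is a Bayes classifier. We allow $\eta$ to take the values $0$ and $1$, so the true logit need not be bounded. The misclassification excess risk of $f$ is
$$
\mathcal E(f)=\mathbb P\{Y\ne\operatorname{sign}f(X)\}-\mathbb P\{Y\ne\operatorname{sign}f_0(X)\}.
$$

\subsection{Local bounds for the cross-entropy loss}

\begin{theorem}
\label{thm_ce}
Let Assumption \ref{as_density} hold and fix any $\tau\in(0,1)$. With $K_n$ defined by \eqref{eq_K} for the cross-entropy loss, both conclusions of Theorem \ref{thm_reg} hold.
\end{theorem}

\subsection{Misclassification excess risk bounds}

\begin{assume}
\label{as_margin}
For some $\alpha\ge0$ and $C_{\rm mg}>0$, we have $\PX(0<|\eta-1/2|\le h)\le C_{\rm mg}h^\alpha$ for all $h>0$.
\end{assume}

The next assumption is needed only for the faster rates under regular designs. Its first part follows from the strong density assumption of \cite{AT}.

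\begin{assume}
\label{as_strong}
Every ball of radius $h\le1$ centred in the support of $\PX$ has mass at least $h^d/\mu$. Moreover, $\beta\le1$ and $|\eta(x)-\eta(x')|\le C_\eta\|x-x'\|^\beta$ on $\Omega$.
\end{assume}

Put
$$
\psi_n=\xi_n^{\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}},\qquad
\tilde\psi_n=\xi_n^{\frac{\beta(1+\alpha)}{2\beta+d}},\qquad
\alpha^*=1+\min\Big\{\frac{2\beta}{d},\frac{d}{2\beta}\Big\}.
$$

\begin{theorem}
\label{thm_main}
Let Assumptions \ref{as_density} and \ref{as_margin} hold, fix $\tau\in(0,1)$, and let $\hat\rho$ be given by \eqref{eq_prior} and \eqref{eq_post}.
\begin{enumerate}
\item[(i)] If $\eta\in\mathcal B^\beta_p$ and $\alpha<\alpha^*$, then
$$
\E\,\Epost\,\mathcal E(f_\theta)\le\mathcal C\psi_n,
$$
and for every $\delta\in(0,1)$,
$$
\mathbb P\Big\{\Epost\,\mathcal E(f_\theta)\le\mathcal C\psi_n+\mathcal C\Big(\frac{\log(2/\delta)}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\}\ge1-\delta .
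$$
\item[(ii)] If Assumption \ref{as_strong} holds and $\alpha\beta<d/3$, then $\E\,\Epost\,\mathcal E(f_\theta)$ is at most $\mathcal C\tilde\psi_n$ for $\alpha<1$, and at most $\mathcal C\tilde\psi_n\log n$ for $\alpha=1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both rates are minimax up to logarithms. By \cite[Theorem 4.1]{AT}, every classifier has worst-case excess risk at least a constant times \eqref{eq_AT} over distributions with $\beta$-H\"older $\eta$, a bounded design density and margin exponent $\alpha$. By \cite[Theorem 3.5]{AT}, the lower bound under the strong density assumption is $n^{-\beta(1+\alpha)/(2\beta+d)}$ when $\alpha\beta\le d$.
\end{remark}

\begin{remark}
For $\alpha=1$, part (i) replaces the exponent $\beta/(2\beta+d)$ of \cite{Mai} by $2\beta/(3\beta+d)$, which is almost twice as large when $d\gg\beta$. The hinge-loss bounds of \cite{KOK,ZSZ25} have $\log^3n$ in place of $\log^2n$ and use a tuned architecture. Here one posterior serves all admissible $(\alpha,\beta)$. Its majority vote satisfies the same bounds up to a factor two.
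\end{remark}

The prior on the size can be dropped if $\beta$ is known. Let $\hat\rho_m$ be the posterior \eqref{eq_post} with $\pi_m$ in place of $\pi$. This is a fixed architecture with depth equal to width, of the kind used in \cite{Mai}.

\begin{prop}
\label{prop_fixed}
Under the conditions of Theorem \ref{thm_main}(i), with $m_0=\lceil(n\xi_n^{2\beta/(2\beta+d)})^{1/3}\rceil$,
$$
\frac1{m_0}\sum_{m=m_0+1}^{2m_0}\E\,\E_{\theta\sim\hat\rho_m}\mathcal E(f_\theta)\le\mathcal C\psi_n .
$$
\end{prop}

Thus one may draw the size uniformly from this window before seeing the data. We do not claim the bound for each individual $m$.

\subsection{All margin exponents and a sharp oracle inequality}

An \emph{input-connected} network of depth $L$ and width $D$ is defined by $x^{(0)}=0\in\mathbb R^D$ and
$$
x^{(j)}=\phi(W_jx^{(j-1)}+V_jx+b_j)\quad(1\le j\le L),\qquad
f_\theta(x)=[w^\top x^{(L)}+v^\top x+b]_F .
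$$
Equivalently, it is a fully connected network of width $D+d$ in which $d$ neurons per layer copy the input. Let $\kappa=e^F/(1+e^F)^2$, and let $D_0$ be a sufficiently large absolute constant.

\begin{assume}
\label{as_ic}
The prior in \eqref{eq_post} makes all coefficients of an input-connected network independent $\mathcal N(0,1)$. The width $D\ge D_0$ is fixed, the depth satisfies $L\ge n\log n$, and $\tau>0$ is a constant with $\tau e^{2\tau F}\le\kappa/8$.
\end{assume}

There is no prior on the architecture here, and the constants below do not depend on $L$.

\begin{theorem}
\label{thm_sharp}
Let Assumption \ref{as_ic} hold and fix $B\ge1$. Let $\mathcal G_k$ be the set of input-connected networks of depth $k$ and width $D-1$ with coefficients in $[-B,B]$. For every distribution of $(X,Y)$ on $\Omega\times\{-1,1\}$,
$$
\E\,\Epost R(f_\theta)\le\inf_{k\ge1}\inf_{g\in\mathcal G_k}\Big\{R(g)+\mathcal C\,\frac{k(k+\log n)}{n}\Big\}.
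$$
\end{theorem}

\begin{remark}
The corresponding inequality in \cite[Theorem 2]{Mai} multiplies the approximation error by two and assumes a Bernstein condition. Theorem \ref{thm_sharp} has leading constant one and a remainder of order $1/n$, up to a logarithm. It holds for a single draw, with no averaging of the networks.
\end{remark}

\begin{theorem}
\label{thm_all}
Let Assumptions \ref{as_density} and \ref{as_ic} hold.
\begin{enumerate}
\item[(i)] Let $1/n\le t\le2F$ and let $Q$ be a dyadic cube of side at least $n^{-r}$. Suppose that a polynomial $P$ of degree at most $r$ satisfies $|P|\le4F$ and $|[P]_F-f_0|\le t/12$ on $Q$. Then
$$
\E\,\Epost\int_Q(f_\theta-f_0)^2\,\one\{|f_\theta-f_0|\ge t\}\,d\PX\le\mathcal C\xi_n .
$$
\item[(ii)] Let $\eta\in\mathcal B^\beta_p$. Under Assumption \ref{as_margin}, with any $\alpha\ge0$,
$$
\E\,\Epost\,\mathcal E(f_\theta)\le\mathcal C\psi_n .
$$
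Also, $\E\,\Epost\|f_\theta-f_0\|^q_{L^q(\PX)}\le\mathcal C\xi_n^{q\beta/(2\beta+d)}$ for each fixed $q\in[2,2+d/\beta)$.
\item[(iii)] Under Assumptions \ref{as_margin} and \ref{as_strong} with $\alpha\beta\le d$, we have $\E\,\Epost\,\mathcal E(f_\theta)\le\mathcal C\tilde\psi_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) assumes nothing about $\eta$ outside $Q$. It says that errors exceeding the local approximation error contribute only a nearly parametric amount on each cube, however rough the target is elsewhere.
\end{remark}

\section{Conclusion}

Tempered cross-entropy posteriors of clipped ReLU networks with standard Gaussian coefficients attain the Audibert--Tsybakov rate for bounded design densities, up to logarithms. We proved this for $\alpha<\alpha^*$ with fully connected networks and a prior on the size, and for all $\alpha$ with input connections and a small tempering exponent. In both cases the prior makes local repairs cheap, so the posterior cannot concentrate its error near the decision boundary.

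Several cases remain open: $\alpha\ge\alpha^*$ without input connections, the faster rate for regular designs when $\beta>1$, and the untempered posterior. Our proofs also use that the activation vanishes on a half-line. They do not address empirical risk minimization or the cost of sampling.

\appendix
\section{Proof}
\label{sc_proof}

Regression and classification are treated together. The letters $C,c$ denote positive constants with the same dependence as $\mathcal C$. All quantities to be bounded are at most a constant, so we may assume that $n$ is large.

\subsection{Auxiliary lemmas}

Put $\Delta(u)=\ell(Y,u)-\ell(Y,f_0(X))$ and $e(X,u)=\E[\Delta(u)\mid X]$. On $[-F,F]$ the loss $\ell(Y,\cdot)$ is $\Lambda$-Lipschitz, with $\Lambda=4F+2|\epsilon|$ in regression and $\Lambda=1$ in classification.

\begin{lemma}
\label{lem_loss}
Let $\tau\le\tau_0$ in regression and $\tau<1$ in classification. There is a constant $s>0$ such that, for $|u|\le F$ and $0\le z\le3F$,
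$$
\E[e^{-\tau\Delta(u)}\mid X]\le1-c(u-f_0(X))^2,\qquad
\E[e^{s(\Delta(u)+z\Lambda)}\mid X]\le1+C(e(X,u)+z).
$$
\end{lemma}

\begin{proof}
The conditional risk is strongly convex on $[-F,F]$ and is minimized there at $f_0(X)$. Hence $e(X,u)\ge c(u-f_0(X))^2$. Also $|\Delta(u)|\le\Lambda|u-f_0(X)|$ and $\E[e^{c\Lambda}\mid X]\le C$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ now gives both claims for small $s$ and $\tau$.

For classification with any $\tau<1$, put $a=(1+e^{-u})^{-1}$ and $a_0=(1+e^{-f_0(X)})^{-1}$. The first expectation equals
$$
\eta(a/a_0)^\tau+(1-\eta)\big((1-a)/(1-a_0)\big)^\tau .
$$
As a function of $a$, it has second derivative at most $-\tau(1-\tau)$. At $a_0$ its value is $1$ and its derivative has the sign of $\eta-a_0$. Since $a_0$ is the projection of $\eta$ onto the range of $a$, we have $(\eta-a_0)(a-a_0)\le0$. The expectation is therefore at most $1-\tau(1-\tau)(a-a_0)^2/2$, and $|a-a_0|\ge\kappa|u-f_0(X)|$.
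\end{proof}

\begin{lemma}
\label{lem_approx}
Suppose $f_0\in\mathcal B^\beta_p$ in regression, or $\eta\in\mathcal B^\beta_p$ in classification, and let $r$ be large enough. There is a function $\bar f$ with $|\bar f|\le3F$ and $[\bar f]_F=f_0$ such that, for $n^{-2}\le\varepsilon\le1$:
\begin{enumerate}
\item[(a)] $|u-\bar f(x)|\le\varepsilon$ implies $|[u]_F-f_0(x)|\le\varepsilon$ and $e(x,[u]_F)\le\varepsilon^2$;
\item[(b)] there is a full patch of size at most $C\varepsilon^{-d/\beta}$ with $|P_j-\bar f|\le\varepsilon$ on each $Q_j$.
\end{enumerate}
Consequently $K_n\le Cn\xi_n^{2\beta/(2\beta+d)}$.
\end{lemma}

\begin{proof}
In regression take $\bar f=f_0$, and (a) is clear. In classification take $\bar f=\Psi\circ\eta$, where $\Psi$ is smooth, nondecreasing, bounded by $F+2$, and equal to the logit wherever the logit lies in $[-F-1,F+1]$. Composition with a smooth function preserves bounded subsets of $B^\beta_{p,\infty}\cap L^\infty$ (\cite[Theorem 2.87]{BCD}, after extension to $\mathbb R^d$). So $\bar f$ lies in a fixed Besov ball.

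If $|\bar f(x)|\ge F+\varepsilon$, then $[u]_F=f_0(x)$. Otherwise $\bar f(x)$ is the true logit and $|[u]_F-\bar f(x)|\le2\varepsilon$. The conditional risk has second derivative at most $1/4$ and is minimized over $\mathbb R$ at $\bar f(x)$, which gives (a).

Part (b) is the adaptive partition argument of \cite{BirmanSolomjak}. Let $E_p(Q)$ be the error of best approximation of $\bar f$ in $L^p(Q)$ by polynomials of degree at most $\lfloor\beta\rfloor$. By Whitney's estimate \cite{DeVorePopov}, the numbers $E_p(Q)$ over the cubes of side $2^{-i}$ have $\ell^p$ norm at most $Cw_{\lfloor\beta\rfloor+1,p}(\bar f,2^{-i})\le C2^{-i\beta}$. For $p=\infty$ a uniform partition now suffices.

For $p<\infty$ and $Q$ of side $2^{-j}$, telescoping the best approximations along nested cubes gives
$$
E_\infty(Q)\le C\sum_{i\ge j}2^{id/p}\max\{E_p(Q'):Q'\subset Q\text{ of side }2^{-i}\}.
$$
By Minkowski's inequality, the numbers $E_\infty(Q)$ at level $j$ have $\ell^p$ norm at most $C2^{-j(\beta-d/p)}$. Starting from $\Omega$, split a cube whenever $E_\infty(Q)>\varepsilon$. At level $j$ at most $\min\{2^{jd},C\varepsilon^{-p}2^{-j(\beta p-d)}\}$ cubes are split. These numbers sum to at most $C\varepsilon^{-d/\beta}$, and all final cubes have side at least $c\varepsilon^{1/(\beta-d/p)}\ge n^{-r}$.

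The bound on $K_n$ follows with $\varepsilon=\xi_n^{\beta/(2\beta+d)}$.
\end{proof}

For a Borel set $V\subset\Omega$, define
$$
H_V(f)=\tau\sum_{i:X_i\in V}\big[\ell(Y_i,f(X_i))-\ell(Y_i,f_0(X_i))\big],\qquad
Z_V=\int e^{-H_V(f_\theta)}\pi(d\theta).
$$
We write $Z_V^{(m)}$ when $\pi$ is replaced by $\pi_m$. The next lemma is a PAC-Bayesian inequality whose prior is the posterior given the data outside $A$.

\begin{lemma}
\label{lem_pac}
For any prior on clipped networks and any Borel set $A$, with probability at least $1-2\delta$,
$$
n\,\Epost\|f_\theta-f_0\|_A^2\le C\max\{0,\log(Z_{A^c}/Z_\Omega)\}+C\log(1/\delta).
$$
Moreover, $n\,\E\,\Epost\|f_\theta-f_0\|_A^2\le C+C\,\E\log(Z_{A^c}/Z_\Omega)$.
\end{lemma}

\begin{proof}
Assume $p_A=\PX(A)>0$ and let $n_A=\sum_i\one_A(X_i)$. Condition on the indicators $\one_A(X_i)$ and on the observations outside $A$. This fixes $\nu(d\theta)=e^{-H_{A^c}(f_\theta)}\pi(d\theta)/Z_{A^c}$. The remaining observations are independent, each with the law of $(X,Y)$ given $X\in A$.

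By Lemma \ref{lem_loss}, the conditional mean of $e^{-H_A(f_\theta)}$ is at most $\exp(-cn_A\|f_\theta-f_0\|_A^2/p_A)$. Since $e^{-H_A(f_\theta)}\nu(d\theta)=(Z_\Omega/Z_{A^c})\hat\rho(d\theta)$, Fubini's theorem and Jensen's inequality give
$$
\E\exp\Big\{\frac{cn_A}{p_A}\Epost\|f_\theta-f_0\|_A^2-\log\frac{Z_{A^c}}{Z_\Omega}\Big\}\le1 .
$$
We also have $\mathbb P(n_A<np_A/2)\le e^{-np_A/8}$ and $\|f_\theta-f_0\|_A^2\le4F^2p_A$. The first claim follows from Markov's inequality if $np_A\ge8\log(1/\delta)$, and from the bound $4F^2p_A$ otherwise. The second follows from Jensen's inequality and $p_Ae^{-np_A/8}\le8/n$.
\end{proof}

\subsection{Repairing a fully connected network on a region}

Let $(A,g)$ be a patch of size $M\le n$, and let $J=\lceil r\log_2n\rceil$. Replace any $S_j\equiv0$ by $-1$, and normalize so that $\sup_\Omega|S_j|=1$. Let $N$ be the set of $x\in\Omega$ such that a coordinate of $x$ is within $\zeta$ of $2^{-J}\mathbb Z$, or $|S_j(x)|<\zeta$ for some $j$.

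The Remez inequality of \cite{BG} states that $\sup_\Omega|S|\le(4d/|E|)^r\sup_E|S|$ for a polynomial $S$ of degree at most $r$ and a set $E\subset\Omega$ of Lebesgue measure $|E|>0$. Hence $|N|\le2d\zeta(2^J+1)+4dn\zeta^{1/r}$. We fix $\zeta=n^{-C}$, independently of the patch, so that
$$
\PX(N)\le1/n .
$$

\begin{lemma}
\label{lem_lookup}
There are $c_0>0$ and an integer $L_0\asymp\log n$ with the following property. Let $L_0\le m'\le n$ and $|b|\le n$, and let $(A,g)$ be a patch of size $M\le\min(n,c_0m'^2)$. Then there are $L_0$ consecutive ReLU layers of width $m'$, with input $x$, such that:
\begin{enumerate}
\item[(a)] the weights and bias of each neuron have $\ell^1$ norm at most $C$;
\item[(b)] the first $d$ neurons of each layer copy $x$;
\item[(c)] in the last layer two further neurons, called flags, have pre-activations $z_\pm(x)$, and all remaining neurons have pre-activation $-1$;
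\item[(d)] for $x\notin N$ we have $z_\pm(x)=-1$ if $x\notin A$, and $z_\pm(x)=n^3\pm(G(x)-b)/2$ if $x\in A\cap Q_j$, where $|G(x)-P_j(x)|\le n^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\notin N$. Real numbers are carried from layer to layer through $u=\phi(u)-\phi(-u)$. For $\iota\in\{0,1\}$ and $|u|\le U$ we use the exact product
\begin{equation}
\label{eq_gate}
\iota u=\phi(u+U\iota-U)-\phi(-u+U\iota-U).
\end{equation}

\emph{Address.} Let $\chi(u)=2\phi(u)-4\phi(u-1/2)$ be the tent map. Compute and keep the iterates $\chi^{j-1}(x_i)$ for $i\le d$ and $j\le J$. Each is at distance at least $\zeta$ from $1/2$. So one layer of ramps with slope $1/\zeta$ gives all the bits $\iota_{ij}=\one\{\chi^{j-1}(x_i)>1/2\}$. The strings $(\iota_{i1},\dots,\iota_{ij})$ are in bijection with the dyadic intervals of length $2^{-j}$. Hence each cube of the patch corresponds to an interval of values of the integer
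$$
I=\sum_{j\le J}\sum_{i\le d}2^{(J-j)d+i-1}\iota_{ij}.
$$

\emph{Lookup.} Let $\mathbf c(I)$ be the coefficient vector of $(S_j,P_j)$ if $x\in Q_j$, and that of $(-1,0)$ if $x$ is in no cube. It has bounded dimension. Its entries are at most $n^C$ in absolute value, because the cubes have side at least $n^{-r}$. It is a step function of $I$ with at most $2M+1$ steps. With $w=\lceil\sqrt{2M+1}\rceil$, write
$$
\mathbf c(I)=\sum_{a,a'\le w}\mathbf c_{aa'}\one\{I\ge t_{aa'}\},
$$
where the integers $t_{aa'}$ are nondecreasing in lexicographic order and $t_{11}=0$. If $a(I)$ is the largest $a$ with $t_{a1}\le I$, then
$$
\mathbf c(I)=\sum_{a<a(I)}\sum_{a'}\mathbf c_{aa'}+\sum_{a'}\mathbf c_{a(I)a'}\one\{I\ge t_{a(I)a'}\}.
$$
For integers, $\one\{I\ge t\}=\phi(I-t+1)-\phi(I-t)$. One layer therefore computes the $w$ indicators $\one\{I\ge t_{a1}\}$, and every function of $a(I)$ is a linear combination of them. A second layer computes the $w$ indicators in the last sum. A third computes the products by \eqref{eq_gate}. These layers have width $O(w)$ and coefficients at most $n^C$.

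\emph{Evaluation.} A product of two numbers in $[-1,1]$ can be approximated within $n^{-C}$ using $O(\log n)$ layers of bounded width and bounded coefficients \cite{Yarotsky}. After scaling $\mathbf c(I)$ down by $n^C$, a bounded number of such products evaluates the two selected polynomials at $x$ within $\min(n^{-3},\zeta/2)$. The second value is $G(x)$. A ramp applied to the first gives $\one_A(x)$ exactly. By \eqref{eq_gate} we then compute
$$
z_\pm=\one_A(x)\big(n^3+1\pm(G(x)-b)/2\big)-1 .
$$

\emph{Normalization.} So far there are $O(\log n)$ layers of width $O(\sqrt M+\log n)$. Let $\Gamma_j\ge1$ bound the $\ell^1$ norms of the rows of the $j$-th affine map, biases included. We can take $\Gamma_j\le C$, except for a bounded number of maps where $\Gamma_j\le n^C$. So $\prod_j\Gamma_j\le n^C$. Divide the $j$-th weight matrix by $\Gamma_j$ and the $j$-th bias by $\Gamma_1\cdots\Gamma_j$. By homogeneity this divides $z_\pm$ by $\prod_j\Gamma_j$. Restore the factor with $O(\log n)$ layers, each multiplying by at most two.

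Finally add the copies of $x$, pad the depth with identity layers, and give unused neurons zero weights and bias $-1$. The width fits into $m'$ if $L_0/\log n$ is large enough and $c_0$ is small enough.
\end{proof}

\begin{lemma}
\label{lem_graft}
Let $m'=m+L_0\le n$. The coordinates of $\theta\in\Theta_m$ can be identified with a subset of those of $\theta'\in\Theta_{m'}$ so that the following holds. Let $(A,g)$ be a patch of size at most $\min(n,c_0m'^2)$, and let $\|\theta\|_\infty\le n$. Under $\pi_{m'}$, conditionally on $\theta$, with probability at least $\exp(-Cm'^2\log^2n)$ we have $\|\theta'\|_\infty\le n$ and
$$
\big|f_{\theta'}-(g\one_A+f_\theta\one_{A^c})\big|\le n^{-2}\quad\text{on }\Omega\setminus N .
$$
\end{lemma}

\begin{proof}
Call the first $m$ neurons in each of the layers $L_0+1,\dots,m'$ \emph{old}. The vector $\theta$ consists of their biases, the weights between them, their weights from the first $d$ neurons of layer $L_0$, their output weights, and the output bias $b$. All other coordinates are \emph{new}. They are standard Gaussian and independent of $\theta$.

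Put $\varepsilon_1=n^{-a}$ and $\varepsilon_2=n^{-am'}$, with $a$ a large constant. We impose the following conditions on the new coordinates.
\begin{enumerate}
\item The first $L_0$ layers are entrywise within $\varepsilon_1$ of those in Lemma \ref{lem_lookup}. The incoming coefficients of the $d$ copying neurons are within $\varepsilon_2$.
\item In each later layer, two neurons that are not old serve as flags. Each has a weight in $[1,1+\varepsilon_1]$ from the corresponding flag of the previous layer. Its other weights and its bias lie in $[-\varepsilon_1,0]$.
\item Each weight from a flag to an old neuron lies in $[-2,-1]$. The output weights of the two flags are within $\varepsilon_1$ of $1$ and $-1$.
\item All remaining new coordinates lie in $[-1,0]$.
\end{enumerate}
There are at most $CL_0m'^2$ new coordinates. Each is restricted to a subinterval of $[-C,C]$. This interval has length at least $\varepsilon_1$, except for at most $CL_0m'$ coordinates, where it has length at least $\varepsilon_2$. This gives the stated probability, and also $\|\theta'\|_\infty\le n$.

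By Lemma \ref{lem_lookup}(a), the activations in the first $L_0$ layers are at most $C^{L_0}\le n^C$, and the perturbation changes each pre-activation by at most $n^C\varepsilon_1$. The copying neurons of layer $L_0$ output a vector $\tilde x$ with $\|\tilde x-x\|_\infty\le n^C\varepsilon_2$. These constants do not depend on $a$. Apart from the flags, all other neurons of layer $L_0$ output zero. Since activations are nonnegative, condition 4 makes every later neuron vanish unless it is old or a flag.

\emph{Case $x\notin A\cup N$.} The flags of layer $L_0$ are exactly zero. By condition 2, all later flags are exactly zero. The old neurons thus run the network $\theta$ on the input $\tilde x$. That network is $n^{2(m+1)}$-Lipschitz for the sup norm, so the output is within $n^{2(m+1)+C}\varepsilon_2\le n^{-2}$ of $f_\theta(x)$.

\emph{Case $x\in A\setminus N$.} The flags of layer $L_0$ equal $n^3+O(n)$. Without them, an old neuron of layer $L_0+1$ would have pre-activation at most $(2d+1)n$. By condition 3 it therefore outputs zero. By induction, the same holds in every later layer: the old neurons of the previous layer vanish, the bias is at most $n$, and each flag changes by at most $Cn^3\varepsilon_1$ per layer. Before clipping, the output is
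$$
b+z_+(x)-z_-(x)+O(n^C\varepsilon_1)=G(x)+O(n^C\varepsilon_1).
$$
Clipping is $1$-Lipschitz, so the claim follows for $a$ large enough.
\end{proof}

We now iterate. Let $(A,g)$ have size $M\le n$ and put $m_i=m+iL_0$. Suppose that
\begin{equation}
\label{eq_steps}
\sum_{i=1}^j\lfloor c_0m_i^2\rfloor\ge M,\qquad m_j\le n .
\end{equation}
Split the cubes into $j$ groups, possibly empty, and apply Lemma \ref{lem_graft} to one group at a time. The exceptional set of each group is contained in $N$, and the errors add up to at most $1/n$. Let $\Lambda_i$ be the value of $\Lambda$ at the $i$-th observation, and put
$$
\Xi_V(g)=H_V(g)+\tau\sum_{i=1}^n\Lambda_i\big(n^{-1}+2F\one_N(X_i)\big).
$$
Integrating over the new coordinates first gives, for every Borel set $V$ and every sample,
\begin{equation}
\label{eq_compare}
Z_V^{(m_j)}\ge\exp\Big\{-C\log^2n\sum_{i=1}^jm_i^2-\Xi_{V\cap A}(g)\Big\}\int_{\|\theta\|_\infty\le n}e^{-H_{V\setminus A}(f_\theta)}\pi_m(d\theta).
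\end{equation}
Let $V\subset A$. Lemma \ref{lem_loss}, the bound $\PX(N)\le1/n$ and Markov's inequality show that, with probability at least $1-\delta$,
\begin{equation}
\label{eq_Xi}
\Xi_V(g)\le Cn[R_A(g)-R_A(f_0)]+C\log(2/\delta).
\end{equation}
Similarly, $\E\,\Xi_V(g)\le Cn[R_A(g)-R_A(f_0)]+C$.

\subsection{Proof of Theorems \ref{thm_reg} and \ref{thm_ce}, and of Corollary \ref{cor_sub}}

Write $y=\log(2/\delta)$. We may assume $M\le n$ and $y\le n$, since otherwise \eqref{eq_local} is trivial.

For $m\le\sqrt n$, let $j\ge1$ be minimal subject to the first condition in \eqref{eq_steps}. Minimality and $m_i\le2m_{i-1}$ for $i\ge2$ give
\begin{equation}
\label{eq_cost}
\sum_{i=1}^jm_i^2\le C(M+m^2+\log^2n),\qquad
\log\frac{q_m}{q_{m_j}}=m_j^3-m^3\le3L_0\sum_{i=1}^jm_i^2 .
\end{equation}
In particular $m_j\le n$, so \eqref{eq_compare} applies.

\emph{Step 1: the posterior given the data outside $A$ uses networks of moderate size.} Take a full patch that attains \eqref{eq_K} up to a factor two. Its size is at most $n$. Apply \eqref{eq_compare}--\eqref{eq_cost} to it, with $m=1$ and $V=A^c$. With probability at least $1-\delta$,
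$$
Z_{A^c}\ge e^{-C(K_n+y)} .
$$
For $\theta\in\Theta_m$ let $\Phi(\theta)=m^3/2+\|\theta\|_\infty^2/4$. Then
$$
\int e^\Phi d\pi\le\sum_mq_me^{m^3/2}\sqrt2\,\dim\Theta_m\le C .
$$
Lemma \ref{lem_loss} gives $\E e^{-H_{A^c}(f_\theta)}\le1$. So $\int e^{\Phi-H_{A^c}}d\pi\le C/\delta$ with probability at least $1-\delta$.

On these two events, the probability measure $\nu=e^{-H_{A^c}}\pi/Z_{A^c}$ satisfies $\int e^\Phi d\nu\le e^{C(K_n+y)}$. Since $K_n+y\le Cn$, Markov's inequality gives
\begin{equation}
\label{eq_size}
\nu\{m\le m_*,\ \|\theta\|_\infty\le n\}\ge\tfrac12,\qquad m_*=C(K_n+y)^{1/3}\le\sqrt n .
\end{equation}

\emph{Step 2: repair on $A$.} For each $m\le m_*$, apply \eqref{eq_compare} to $(A,g)$ with $V=\Omega$, and use $Z_\Omega\ge q_{m_j}Z_\Omega^{(m_j)}$. Summing over $m$ and using \eqref{eq_cost} and \eqref{eq_size}, we get
$$
m_*Z_\Omega\ge\tfrac12Z_{A^c}\exp\big\{-C(M+m_*^2+\log^2n)\log^2n-\Xi_A(g)\big\}.
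$$
Young's inequality gives $y^{2/3}\log^2n\le y+\log^6n$, and $\log^6n\le K_n^{2/3}\log^2n$. Together with \eqref{eq_Xi}, this shows that with probability at least $1-3\delta$,
$$
\log(Z_{A^c}/Z_\Omega)\le Cn[R_A(g)-R_A(f_0)]+C(M+K_n^{2/3})\log^2n+Cy .
$$
Lemma \ref{lem_pac} proves \eqref{eq_local}, after replacing $\delta$ by $\delta/5$. Integrating the tail gives the bound in expectation.

For Corollary \ref{cor_sub}, take the patch of Lemma \ref{lem_approx} with $\varepsilon=(\xi_n/\PX(A))^{\beta/(2\beta+d)}$, and set every $S_j=S$. Both $R_A(g)-R_A(f_0)$ and $M\xi_n$ are at most $C\PX(A)\varepsilon^2$. Since $\gamma<1/3$, we also have $K_n^{2/3}\le C\varepsilon^{-d/\beta}$. \qed

\subsection{Proof of Theorem \ref{thm_main}}

We have $|2\eta-1|\le|f_0|$, and Assumption \ref{as_margin} gives $\PX(0<|f_0|\le t)\le Ct^\alpha$. Where $f$ and $f_0$ have different signs, $|f-f_0|\ge|f_0|$. For $t_0\in(0,1]$, put $t_j=2^jt_0$ and $\Omega_j=\{t_j<|f_0|\le2t_j\}$. Then
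\begin{equation}
\label{eq_peel}
\mathcal E(f)\le Ct_0^{1+\alpha}+\sum_{j\ge0:\,t_j<F}\frac1{t_j}\int_{\Omega_j}(f-f_0)^2\,\one\{|f-f_0|\ge t_j\}\,d\PX .
\end{equation}

(i) Let
$$
t_0=\max\big\{\xi_n^{\beta/((2+\alpha)\beta+d)},\,(\log(2/\delta)/n)^{1/(2+\alpha)}\big\}.
$$
We may assume $t_0\le1$. For each $j$ in \eqref{eq_peel}, let $g$ be the full patch of Lemma \ref{lem_approx} at accuracy
$$
\varepsilon_j=\tfrac14t_02^{-j\alpha\beta/(2\beta+d)}.
$$
Note that $c\,\xi_n^{\beta/(2\beta+d)}\le\varepsilon_j\le t_j/4$.

If $t_j\ge F/4$, let $A_j=\Omega$. Otherwise let $A_j=\{t_j/2<|g|<3t_j\}$. On a cube with polynomial $P$, this set is given by $(P^2-t_j^2/4)(9t_j^2-P^2)>0$. So $(A_j,g)$ is a patch, provided $r\ge4\beta$. In both cases $\Omega_j\subset A_j$ and $\PX(A_j)\le Ct_j^\alpha$. In the second case the latter follows from $A_j\subset\{0<|f_0|\le4t_j\}$.

Put $\omega=\alpha d/(2\beta+d)$. Since $\xi_n\le t_0^{2+\alpha+d/\beta}$,
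$$
R_{A_j}(g)-R_{A_j}(f_0)+M\xi_n\le C\big(t_j^\alpha\varepsilon_j^2+\varepsilon_j^{-d/\beta}\xi_n\big)\le Ct_0^{2+\alpha}2^{j\omega}.
$$
The condition $\alpha<1+d/(2\beta)$ is equivalent to
$$
\frac{2d}{3(2\beta+d)}<\frac{d}{(2+\alpha)\beta+d},
$$
and so it implies $K_n^{2/3}\xi_n\le Ct_0^{2+\alpha}$.

Apply Theorem \ref{thm_ce} to $A_j$ with failure probability $2^{-j-1}\delta$. By \eqref{eq_peel}, with probability at least $1-\delta$,
$$
\Epost\,\mathcal E(f_\theta)\le Ct_0^{1+\alpha}\sum_{j\ge0}2^{-j}\big(2^{j\omega}+1+j\big).
$$
The series converges, because $\alpha<1+2\beta/d$ means $\omega<1$. This proves the bound in probability, and integration gives the bound in expectation.

(ii) Under Assumption \ref{as_strong}, both $\bar f$ and $f_0$ are $\beta$-H\"older. Consider the dyadic cubes of side $h\le ct_j^{1/\beta}$ that meet $\Omega_j\cap\operatorname{supp}\PX$, and choose a point of this set in each. For small $c$, these cubes lie in $\{0<|f_0|\le3t_j\}$. So do the balls in $\Omega$ of radius $h$ around the chosen points. The balls have bounded overlap, and each has mass at least $h^d/\mu$. Hence
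\begin{equation}
\label{eq_count}
\text{there are at most $Ct_j^\alpha h^{-d}$ such cubes, of total mass at most $Ct_j^\alpha$.}
\end{equation}

Take $t_0=\xi_n^{\beta/(2\beta+d)}$ and $h\asymp t_0^{1/\beta}$, with a small constant. Let $A_j$ be the union of these cubes, and approximate $\bar f$ by a constant on each. Theorem \ref{thm_ce} and Lemma \ref{lem_approx}(a) give
$$
\E\,\Epost\|f_\theta-f_0\|_{A_j}^2\le Ct_j^\alpha t_0^2+CK_n^{2/3}\xi_n .
$$
The last term is at most $Ct_0^{2+\alpha}$, because $\alpha\beta<d/3$. By \eqref{eq_peel}, the expected excess risk is at most $Ct_0^2\sum_jt_j^{\alpha-1}$. This is $O(t_0^{1+\alpha})$ for $\alpha<1$ and $O(t_0^2\log n)$ for $\alpha=1$. \qed

\subsection{Proof of Proposition \ref{prop_fixed}}

Take $t_0=\xi_n^{\beta/((2+\alpha)\beta+d)}$ in part (i) of the last proof. Every patch used there has size $M\le Cm_0^3/\log^2n$. So does the full patch at accuracy $\xi_n^{\beta/(2\beta+d)}$. For such $M$, the choice $j=\lceil CM/m_0^2\rceil$ satisfies \eqref{eq_steps} from every starting size in $[m_0/4,2m_0]$, and $jL_0\le m_0/4$ for large $n$.

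The loss is bounded, so $|H_V|\le Cn$. On the other hand, $\pi_m(\|\theta\|_\infty>n)\le e^{-n^2/4}$ for $m\le2m_0$. The integral in \eqref{eq_compare} is therefore at least $Z^{(m)}_{V\setminus A}/2$.

Fix one of the patches $(A,g)$ and let $a_m=-\E\log Z_{A^c}^{(m)}$. Jensen's inequality gives $a_m\ge0$. Applying \eqref{eq_compare} to the full patch, with final size $m$, gives $a_m\le Cm_0^3$ for $m_0/2\le m\le2m_0$.

Now apply \eqref{eq_compare} to $(A,g)$, and write $k=jL_0$. For $m_0<m\le2m_0$,
$$
\E\log\frac{Z_{A^c}^{(m)}}{Z_\Omega^{(m)}}\le a_{m-k}-a_m+Cn[R_A(g)-R_A(f_0)]+C(M+m_0^2)\log^2n .
$$
The differences telescope:
$$
\frac1{m_0}\sum_{m=m_0+1}^{2m_0}(a_{m-k}-a_m)\le Ckm_0^2\le C(M+m_0^2)\log n .
$$
By Lemma \ref{lem_pac}, the expectation form of \eqref{eq_local} holds on average over $m$, with $m_0^2$ in place of $K_n^{2/3}$. The summation in the proof of Theorem \ref{thm_main}(i) completes the argument. \qed

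\subsection{Proof of Theorems \ref{thm_sharp} and \ref{thm_all}}

A \emph{correction of depth $k$} is a map $T:[-F,F]\times\Omega\to[-F,F]$ computed by an input-connected network of depth $k$ and width $D$, whose first layer also receives the argument $u\in[-F,F]$, and whose coefficients are bounded by a constant.

\begin{lemma}
\label{lem_loo}
Let Assumption \ref{as_ic} hold, and let $T$ be a correction of depth $k\ge1$. Let $(X,Y)$ be a new observation, let $\theta,\theta'$ be independent draws from $\hat\rho$, and put $U=f_\theta(X)$ and $U'=f_{\theta'}(X)$. For any data distribution,
$$
\E\Big[\ell(Y,U)-\ell(Y,T(U,X))-\frac\kappa8|U-T(U,X)|\,|U-U'|\Big]\le C\,\frac{k(k+\log n)}{n}.
$$
\end{lemma}

\begin{proof}
Add $(X_{n+1},Y_{n+1})=(X,Y)$ to the sample. In this proof, put $H(f)=\tau\sum_{i\le n+1}\ell(Y_i,f(X_i))\in[0,Cn]$ and $Tf(x)=T(f(x),x)$. Let $\Pi_L$ be the prior at depth $L$, and let $\mathcal Z_L=\int e^{-H(f_\theta)}\Pi_L(d\theta)$.

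\emph{Step 1: extra layers barely change the prior.} Couple networks of depths $L$ and $L+k+2$ by sharing the last $L$ layers and the output coefficients. If some shared layer has only nonpositive coefficients, it outputs zero on $\Omega$ in both networks, and the two functions coincide. No such layer exists with probability $(1-2^{-D(D+d+1)})^L\le e^{-cn\log n}$. Since $\mathcal Z_L\ge e^{-Cn}$, we get $\mathcal Z_{L+k+2}\le2\mathcal Z_L$ for large $n$.

\emph{Step 2: the extra layers can apply $T$.} In the deeper network, write the coefficients of the first neuron of layer $L+1$ as $(w,v,b+F)/2$. Then $(w,v,b)$ is Gaussian with mean $(0,0,-F)$ and covariance $4I$. Its density is at least a constant times the standard Gaussian density. Together with the first $L$ layers, it therefore forms a parameter $\theta$ whose law is at least $c\,\Pi_L$. This neuron outputs $y=\phi(\tilde f_\theta+F)/2$, where $\tilde f_\theta$ is the unclipped output of $\theta$.

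Require all other neurons of layers $L+1$ and $L+2$, except the first neuron of layer $L+2$, to have nonpositive coefficients. They then vanish. Let the first neuron of layer $L+2$ compute
$$
\phi(F-y)=(F-f_\theta)/2 .
$$
Perturbing its coefficients by a small $\varepsilon$ changes its output by at most $C\varepsilon$, however large $y$ is. Indeed, both outputs vanish when $y>4F$.

So $f_\theta$ is an affine function of this neuron, and the last $k$ layers can compute $Tf_\theta$. This prescribes at most $Ck$ bounded coefficients. Perturbing them by $\varepsilon=C^{-k}/n$ changes the output by at most $1/n$. Hence
$$
2\mathcal Z_L\ge\mathcal Z_{L+k+2}\ge e^{-Ck(k+\log n)}\int e^{-H(Tf_\theta)}\Pi_L(d\theta).
$$
Let $\hat\rho_+=e^{-H}\Pi_L/\mathcal Z_L$. The last display bounds $\int e^{H(f_\theta)-H(Tf_\theta)}d\hat\rho_+$. By Jensen's inequality and symmetry in the $n+1$ observations,
\begin{equation}
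\label{eq_plus}
\E\,\E_{\theta\sim\hat\rho_+}\big[\ell(Y,f_\theta(X))-\ell(Y,Tf_\theta(X))\big]\le Ck(k+\log n)/n .
\end{equation}

\emph{Step 3: removing the extra observation.} The density of $\hat\rho_+$ with respect to $\hat\rho$ is $W=e^{-\tau\ell(Y,U)}/\E_{\theta'}e^{-\tau\ell(Y,U')}$. The loss is $1$-Lipschitz and $|U|,|U'|\le F$, so
$$
|W-1|\le\tau e^{2\tau F}\,\E_{\theta'}|U-U'|\le\frac\kappa8\,\E_{\theta'}|U-U'| .
$$
The loss difference in \eqref{eq_plus} is at most $|U-T(U,X)|$ in absolute value. Writing $W=1+(W-1)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
For $g\in\mathcal G_k$, the map $T(u,x)=(u+g(x))/2$ is a correction of depth $k+1$. One neuron carries $u+F$, and one more layer clips the output of $g$.

Put $a=|U-g(X)|$ and $a'=|U'-g(X)|$. The loss is $\kappa$-strongly convex on $[-F,F]$, so
$$
\ell(Y,U)-\ell(Y,T(U,X))\ge\tfrac12[\ell(Y,U)-\ell(Y,g(X))]+\kappa a^2/8 .
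$$
Also,
$$
\E\big[|U-T(U,X)|\,|U-U'|\big]\le\tfrac12\E[a(a+a')]\le\E a^2 .
$$
The quadratic terms cancel in Lemma \ref{lem_loo}, leaving $\E\,\Epost R(f_\theta)-R(g)\le Ck(k+\log n)/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_all}]
(i) The coefficients of $P$ are at most $n^C$. Compute its monomials one after another with the product network of \cite{Yarotsky}, and add them to an accumulator with coefficients scaled down by $n^C$. Restore the scale with doubling layers, then clip. This gives a network $g$ with $|g-[P]_F|\le t/12$ on $Q$. It has depth $O(\log n)$ and bounded coefficients. Its width is an absolute constant, because every layer receives $x$.

Put $t'=t/3$, so that $|g-f_0|\le t'/2$ on $Q$. Let $\varrho(x)=t'+2Fn\operatorname{dist}_{\ell^1}(x,Q)$. The distance is a sum of $2d$ ReLU terms, so $\varrho$ can be computed in the same way. For $D\ge D_0$, the map
$$
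T(u,x)=u-\phi(u-g(x)-\varrho(x))+\phi(g(x)-\varrho(x)-u)
$$
is thus a correction of depth $O(\log n)$. It projects $u$ onto $[g(x)-\varrho(x),g(x)+\varrho(x)]$.

At distance at least $1/n$ from $Q$ we have $T(u,x)=u$. The other points outside $Q$ have mass at most $C/n$. They contribute $O(1/n)$ to the expectation in Lemma \ref{lem_loo}.

Now condition on the sample and on $X=x\in Q$. Put $a=|U-g(x)|$, $a'=|U'-g(x)|$ and $v=|U-T(U,x)|=\phi(a-t')$. On $[-F,F]$, the conditional risk increases away from $f_0(x)$ with slope at least $\kappa|u-f_0(x)|$. If $a>t'$, then $T(U,x)$ lies between $f_0(x)$ and $U$, so
$$
e(x,U)-e(x,T(U,x))\ge\kappa\int_{t'}^a(z-t'/2)\,dz=\kappa av/2 .
$$
If $a\le t'$, both this difference and $av$ are zero.

Since $v$ is a nondecreasing function of $a$, and $a'$ is an independent copy of $a$, Chebyshev's association inequality gives $\E_{\theta,\theta'}[va']\le\E_\theta[va]$. Hence $\E_{\theta,\theta'}[v|U-U'|]\le2\E_\theta[av]$. Lemma \ref{lem_loo} now yields
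$$
\frac\kappa4\,\E[av\one_Q(X)]\le C\xi_n .
$$
If $|U-f_0(x)|\ge t=3t'$, then $a\ge\frac56|U-f_0(x)|$ and $v\ge\frac12|U-f_0(x)|$. This proves (i).

(ii) Sum (i) over the partition of Lemma \ref{lem_approx} with $\varepsilon=\min(1,t/12)$. For $1/n\le t\le2F$,
\begin{equation}
\label{eq_tail}
\E\,\Epost\int(f_\theta-f_0)^2\,\one\{|f_\theta-f_0|\ge t\}\,d\PX\le Ct^{-d/\beta}\xi_n .
\end{equation}
By \eqref{eq_peel}, the expected excess risk is at most $Ct_0^{1+\alpha}+Ct_0^{-1-d/\beta}\xi_n$. Taking $t_0=\xi_n^{\beta/((2+\alpha)\beta+d)}$ gives $C\psi_n$.

For the $L^q$ bound, take $t_0=\xi_n^{\beta/(2\beta+d)}$. For $|z|\le2F$,
$$
|z|^q\le t_0^q+\sum_{j:\,t_j\le2F}(2t_j)^{q-2}z^2\one\{|z|\ge t_j\}.
$$
By \eqref{eq_tail}, the expectation is at most $t_0^q+C\xi_n\sum_jt_j^{q-2-d/\beta}\le Ct_0^q$.

(iii) Take $t_0=\xi_n^{\beta/(2\beta+d)}$. Apply \eqref{eq_count} with $h\asymp t_j^{1/\beta}$, small enough that $f_0$ is within $t_j/12$ of a constant on each cube. Up to a null set, $\Omega_j$ is covered by at most $Ct_j^{\alpha-d/\beta}$ such cubes. By (i) and \eqref{eq_peel}, the expected excess risk is at most
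$$
Ct_0^{1+\alpha}+C\xi_n\sum_{j\ge0}t_j^{\alpha-1-d/\beta}\le Ct_0^{1+\alpha}=C\tilde\psi_n .
$$
The series converges because $\alpha\beta\le d$.
\end{proof}

\end{document}
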